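# Rounded Q-learning: how many parameters does a non-regular model have?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q-learning is non-regular when a positive fraction of patients lies on the hyperplane where the two treatments are equally good. We ask what this condition reveals about the treatment effect vector. We consider a correctly specified linear second stage with randomized treatment and $q$ bounded, nondegenerate, weakly dependent covariates of unknown law. The effect has bounded norm, obeys a uniform margin condition, and vanishes with probability at least a known $\rho$. Sparsity is not assumed. With $L=\log(e/\rho)$, we give a polynomial-time estimator whose squared error is $O_p(L^2/n)$ once $n$ exceeds a multiple of $\rho^{-2}\log(eq)$. When $n$ also exceeds a multiple of $\rho^{-2}L^5$, an additional exhaustive search lowers the error to $O_p(L/n)$ and, under a spanning condition, recovers the hyperplane exactly. For independent random signs as covariates, standard normal errors, small $\rho$ and large $q$, we show that the threshold $\rho^{-2}\log q$ is sharp up to a constant, and that well above both thresholds the minimax error is $(1+o(1))\log_2(1/\rho)/n$.

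*Keywords and phrases:* Dynamic treatment regimes, Littlewood–Offord problem, minimax estimation, oracle property, Q-learning.

## 1. Introduction

In a multistage trial, some patients may do equally well on either of the last-stage treatments. When the Q-functions are linear, the covariates of these patients lie on a hyperplane, called the indifference hyperplane. If this hyperplane has positive probability, the parameters of the earlier stages are non-regular and the usual inference can fail [14].

Several remedies have been developed. Chakraborty et al. [1] shrank the estimated effects. Song et al. [16] penalized them, and identified the indifferent patients when the covariates take finitely many values. Goldberg, Song and Kosorok [6] introduced adaptive Q-learning for continuous covariates. They also pointed out that non-regularity can be useful: the indifferent patients in the sample can pin down the hyperplane, so that only a scale remains to be estimated. These results concern a fixed dimension. In high dimension, Zhu et al. [20] and Cheng et al. [2] assume sparsity and aim to match the estimator that knows the $s$ active covariates. That estimator has squared error of order $s/n$. In a related regression problem, Compton and Schramm [3] locate a hyperplane from the observations lying on it, which requires at least as many such observations as dimensions.

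Here we ask how many free parameters are left once the non-regularity condition and the margin condition of [6] are imposed. For weakly dependent covariates, the answer is logarithmic in $1/\rho$, where $\rho$ is the probability of indifference. The reason is arithmetic. A sum of nearly independent terms can vanish often only if its coefficients are close to a lattice. Our procedure, rounded Q-learning, finds the lattice and rounds a preliminary estimator to it.

We prove four results, under the assumptions of Sections 3 and 4. Write $L=\log(e/\rho)$. First, a polynomial-time estimator has squared error of order $L^2/n$ when $n\gtrsim\rho^{-2}\log(eq)$. As many as $\rho^{-2}$ covariates can be active, so the gain over knowing the support can be exponential. Second, when also $n\gtrsim\rho^{-2}L^5$, an exhaustive search gives error of order $L/n$. Under a spanning condition it recovers the hyperplane exactly, even when the indifferent patients in the sample are far too few to determine it. Third, with random signs as covariates and standard normal errors, the threshold $\rho^{-2}\log q$ cannot be lowered by more than a constant factor when $\rho$ is small and $q$ is large. Finally, in that model and well above the thresholds, the minimax error is asymptotic to $\log_2(1/\rho)/n$ as $\rho\to0$. Thus each halving of the indifferent population costs one parameter.

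Section 2 sets out the model and reviews the tools we borrow. Section 3 describes the procedure, and Section 4 states its properties. Section 5 contains closing remarks. The proofs are in the Appendix.

## 2. Q-learning and the Littlewood–Offord problem

We use the two-stage framework of [6] and drop the index of the second stage. For each of $n$ independent patients, the second-stage reward is
$$Y=\beta^{*\prime}H+A\,\psi^{*\prime}S+\varepsilon. \tag{1}$$
Here $A\in\{-1,1\}$ is the treatment, $H\in\mathbb R^p$, $S=(1,S_1,\dots,S_q)'$ and $\psi^*=(\psi_0^*,\dots,\psi_q^*)'$. Standard Q-learning fits (1) by least squares. It then regresses the pseudo-outcome $R_1+\hat\beta'H+|\hat\psi'S|$ on the first-stage design, where $R_1$ is the first-stage reward.

Let $X=\psi^{*\prime}S$ be the treatment effect, and let $J=\{j\ge1:\psi_j^*\ne0\}$. For $\rho\in(0,1]$, the quantitative form of the non-regularity condition is

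**(NR$_\rho$)** $P(X=0)\ge\rho$.

Bounding such probabilities for independent $S_j$ is the Littlewood–Offord problem. For random signs, Erdős [4] showed that $|J|=O(\rho^{-2})$. Tao and Vu [17] and Nguyen and Vu [12] placed most of the coefficients in a generalized arithmetic progression. Rudelson and Vershynin [15], building on the Fourier method of Halász [7], related concentration to the existence of a multiple of the coefficient vector near the integer lattice. Lemma 3.1(ii) below adapts that argument, and Lemma 3.1(iii) adapts an observation of Odlyzko [13].

Estimation requires something more, since exact relations among the coefficients must be told apart from approximate ones in the presence of noise. Lemma 3.2 obtains this separation from the margin condition.

In statistics, rounding to a known lattice goes back at least to Hammersley [8], and the search for an unknown spacing appears in Kendall [10]. Ke et al. [9] assume that regression coefficients take few distinct values, and Gamarnik et al. [5] assume a prescribed arithmetic form. In our setting the structure is a consequence of non-regularity.

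## 3. Rounded Q-learning

Fix $M\ge1$, and let $\|\cdot\|$ be the Euclidean norm. We assume the following.

**(A1)** For $j\ge1$, $ES_j=0$, $|S_j|\le M$ and $\operatorname{Var}S_j\ge1/M$. For all $u\in\mathbb R^q$, $E\exp(\sum_ju_jS_j)\le\exp(M\|u\|^2)$. Also $\|\psi^*\|\le M$.

**(A2)** $P(0<|X|\le x)\le Mx$ for all $x>0$.

**(A3)** The indices $1,\dots,q$ can be split into at most $M$ groups. For each group $G$ there is a $\sigma$-field $\mathcal F_G$ such that the covariates outside $G$ are $\mathcal F_G$-measurable, those in $G$ are independent given $\mathcal F_G$, and
$$P(S_j\in\cdot\mid\mathcal F_G)\ge M^{-1}P(S_j\in\cdot),\qquad j\in G.$$

Centering is only a normalization, since the fitted effects below do not change when the covariates are shifted. Assumption (A2) is a uniform version of the margin condition in [6]. Assumption (A3) holds for independent covariates. It also holds for finite Markov chains with initial and transition probabilities bounded below, and for binary covariates recorded with independent errors at a fixed rate. The groups need not be known.

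Throughout, $\delta\in(0,1)$ is fixed, and $c,K>0$ denote constants that depend only on $M$ and $\delta$ and may change between lines. Put
$$\chi(y)=|e^{iy}-1|,\qquad T=\frac{16M}{\rho},\qquad r=\lfloor4M^5\log(2/\rho)\rfloor,\qquad\gamma=\frac1{2(r+1)}.$$
The function $\chi$ is even and subadditive, and $(2/\pi)\operatorname{dist}(y,2\pi\mathbb Z)\le\chi(y)\le|y|$. Define
$$V=\operatorname{span}\{u\in\mathbb R^{q+1}:P(u'S\ne0\mid X=0)\le\gamma\}.$$
This space contains $\psi^*$. It is generated by the effects that vanish on nearly all indifferent patients.

**Lemma 3.1.** *Assume (NR$_\rho$) and (A1)–(A3), and let $S_j^\dagger$ be an independent copy of $S_j$.*

*(i) $|\psi_j^*|\ge\rho/(8M^6)$ for $j\in J$. Hence $|J|\le K\rho^{-2}$.*

*(ii) Every closed interval of length $T$ contains a $t$ with*
$$\sum_{j=1}^qE\,\chi\big(t\psi_j^*(S_j-S_j^\dagger)\big)^2\le4M^3\log(2/\rho).$$

*(iii) $\dim V\le r$. If the $S_j$ are independent uniform signs, then $\dim V\le\log_2(2/\rho)$.*

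The margin condition is what makes the good frequencies in (ii) recur with bounded gaps. The next lemma turns this recurrence into a separation property.

**Lemma 3.2.** *Let $x\in\mathbb R^J$, and suppose that there are $t_m\in[mT,(m+1)T]$, $m\ge0$, with*
$$\liminf_{N\to\infty}\frac1N\sum_{m<N}\sum_j\chi(t_mx_j)^2\le\Lambda.$$
*For every $\ell\ge1$ there is a set $I\subset J$ with $|I|\le4\ell^2\Lambda$ and the following property. If $a\in\{-1,0,1\}^J$ vanishes on $I$ and has at most $\ell$ nonzero entries, then either $a'x=0$ or $|a'x|>1/(2T)$.*

We now describe the procedure. It uses $\rho$, $M$, a small constant $c_0$ and a large constant $K_0$, but not the covariate law. Split the sample into three parts of nearly equal size, and put $U=AY$.

**Step 1 (preliminary fit, first part).** For $F\subset\{1,\dots,q\}$, let $R(F)$ be the least value of the empirical mean of $(U-u'S)^2$ over $u$ supported on $\{0\}\cup F$. Let $\lambda=c_0\rho^2$ and start from $F=\emptyset$. Add an index if this lowers $R$ by more than $3\lambda$, or delete one if this raises $R$ by less than $\lambda$. Stop when neither move is available, or after $n$ moves. This is a version of the forward–backward algorithm of Zhang [19]. Let $\hat\psi$ be the final fit, and put
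$$\tau=K_0\{\log(2+|F|)/n\}^{1/2}.$$
Also pair up the patients in this part. For each $j$, let $b_j$ be the first within-pair difference of covariate $j$ whose absolute value is at least $M^{-1/2}$. If there is none, set $b_j=0$ and return zero estimates.

**Step 2 (rounding, second part).** Let $T_1=1/(4M\tau)$. For each integer $t\in[T_1,T_1+T+1]$ and each $j\ge1$, round $\hat\psi_j$ to the nearest point of $\{2\pi/(tb_j)\}\mathbb Z$. Choose $t$ and the intercept by least squares for $U$. Call the resulting vector $\check\psi$.

**Step 3 (exact relations, third part).** Let $\ell$ be the least positive integer with $2^\ell-1\ge16M^2T\ell$, so that $\ell\le KL$. A *near relation* is a nonzero $a\in\{-1,0,1\}^F$ with at most $\ell$ nonzero entries and $|\sum_ja_jb_j\hat\psi_j|\le1/(4T)$.

For $I\subset F$, let $W_I$ consist of the $u$ supported on $\{0\}\cup F$ that satisfy $\sum_ja_jb_ju_j=0$ for every near relation $a$ vanishing on $I$. Let $\mathcal W$ be the union of the $W_I$ with $|I|\le K_0L^3$.

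Put $h=\gamma\rho/(64M)$. Among the patients with $|\check\psi'S|\le h$, let $\hat p(u)$ be the fraction with $u'S\ne0$, taken to be zero if there are no such patients. Set
$$\hat V=\operatorname{span}\{u\in\mathcal W:\hat p(u)\le\gamma/2\}.$$

**Step 4 (final fit, whole sample).** Fit (1) by least squares subject to $\psi\in\hat V$, obtaining $(\tilde\beta,\tilde\psi)$. Use these estimates in the first-stage regression.

## 4. Theoretical results

We need two assumptions on the outcome model.

**(B1)** $A$ is uniform on $\{-1,1\}$ and independent of $(H,S)$, and $E(e^{t\varepsilon}\mid H,S,A)\le e^{Mt^2}$ for all real $t$.

**(B2)** $p$, $\|H\|$ and $\|\beta^*\|$ are at most $M$, and the eigenvalues of $EHH'$ are at least $1/M$.

The constants $c_0$ and $K_0$ can be chosen, depending only on $M$ and $\delta$, so that the following results hold.

**Theorem 4.1.** *Assume (NR$_\rho$), (A1)–(A3) and (B1)–(B2). If $n\ge K\rho^{-2}\log(eq)$, then with probability at least $1-\delta$,*
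$$\|\check\psi-\psi^*\|^2\le KL^2/n.$$
*Computing $\check\psi$ takes a number of arithmetic operations polynomial in $n$ and $q$.*

**Theorem 4.2.** *Under the same assumptions, let $n\ge K\rho^{-2}\{\log(eq)+L^5\}$. With probability at least $1-\delta$,*
$$\psi^*\in\hat V\subset V\qquad\text{and}\qquad\|\tilde\beta-\beta^*\|^2+\|\tilde\psi-\psi^*\|^2\le KL/n.$$

The oracle property of [6] follows when the indifferent population spans its hyperplane, in the following sense.

**(A4)** $P(u'S\ne0\mid X=0)>\gamma$ for every $u\notin\operatorname{span}(\psi^*)$.

**Corollary 4.3.** *Assume (A4) and the conditions of Theorem 4.2. With probability at least $1-\delta$, $\hat V=\operatorname{span}(\psi^*)$. The estimators of both stages then coincide with those of Q-learning in which $\psi^*$ is known up to scale.*

This is immediate, since (A4) says that $V=\operatorname{span}(\psi^*)$.

**Remark 4.4.** Let the covariates be independent uniform signs, let $s$ be even, and take $q=s^2$ and $X=s^{-1/2}\sum_{j\le s}S_j$. Then $\rho\asymp s^{-1/2}$ and (A2) holds. Assumption (A4) follows by swapping two active coordinates or flipping an inactive one. Without being told the form of $X$, the procedure recovers the hyperplane from order $s\log^5s$ patients. Only order $\sqrt s\log^5s$ of them are indifferent. Even if these patients and the support were revealed, the equations $\psi'S=0$ for them would leave $(1-o(1))s$ parameters free.

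We turn to optimality. In the *reference model*, the $S_j$ are independent uniform signs, $H=1$, $\beta^*=0$, $A$ is as in (B1), and $\varepsilon$ is standard normal and independent of $(S,A)$. Fix $M\ge8$. Let $\Psi_\rho$ be the set of $\psi^*$ with $\|\psi^*\|\le M$ that satisfy (NR$_\rho$) and (A2).

**Theorem 4.5.** *Consider the reference model. For every $\kappa\in(0,1)$ there are $c_\kappa,K_\kappa>0$ with the following property. If $\rho\le1/16$, $q\ge K_\kappa L$ and $n\le c_\kappa\rho^{-2}\log q$, then every estimator $\bar\psi$ satisfies*
$$\sup_{\psi^*\in\Psi_\rho}P\big(\|\bar\psi-\psi^*\|^2\ge c_\kappa\min\{1,q^\kappa/n\}\big)\ge1/2.$$

For example, suppose that $q\ge\rho^{-3}$ and $\rho$ is small, and take $\kappa=3/4$. Below the threshold, the minimax squared error is bounded away from zero. Multiplying the threshold sample size by a constant brings it down to $O(\rho^2L^2/\log q)$, by Theorem 4.1.

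**Theorem 4.6.** *In the reference model, let $\rho\to0$, $q\ge\log_2(1/\rho)$ and $n\rho^2/\{\log(eq)+L^5\}\to\infty$. If the procedure is run with $\delta\to0$ slowly enough, then for every $\eta\in(0,1)$,*
$$\sup_{\psi^*\in\Psi_\rho}P\big(n\|\tilde\psi-\psi^*\|^2>(1+\eta)\log_2(1/\rho)\big)\to0.$$
*For every sequence of estimators $\bar\psi$,*
$$\sup_{\psi^*\in\Psi_\rho}P\big(n\|\bar\psi-\psi^*\|^2>(1-\eta)\log_2(1/\rho)\big)\to1.$$

**Remark 4.7.** The margin condition is essential. In the reference model, let $k\le\min\{1/(2\rho^2),q/4\}$ be even. Every vector with $k$ equal slopes and all other entries zero satisfies (NR$_\rho$), however small those slopes are. Without (A2), the packing argument in the proof of Theorem 4.5 therefore gives a lower bound of order $\min\{1,k\log(q/k)/n\}$ for large $q$ and every $n$.

**Remark 4.8.** Exact recovery needs a condition like (A4), although none is stated in Theorem 4.3 of [6]. In the reference model, take $X=\sum_{j\le m}\theta_j(1+S_j)$ with $m\ge2$ and all $\theta_j>0$. Each such $\theta$ satisfies the non-regularity and margin conditions of [6], with the same indifferent patients. Under a prior with a density, the posterior also has a density. So for almost every $\theta$, the probability that a given estimator is a nonzero multiple of $\theta$ is zero.

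## 5. Discussion

For weakly dependent covariates under a uniform margin condition, non-regularity reduces a problem with $q$ parameters to one with $O(\log(e/\rho))$ parameters. The covariate sample need not carry any information about $\psi^*$ for this to happen. In the reference model its law is the same for every $\psi^*$.

Our guarantees are uniform over the stated class, but they depend on exact indifference and on a known lower bound $\rho$. We make no claim when these fail. Two questions remain open. One is whether the term $L^5$ in Theorem 4.2 can be removed; it matters only when $\log q$ is of smaller order than $L^5$. The other is whether the search in Step 3 can be replaced by a polynomial-time algorithm.

## Appendix A: Proofs

By (A1) and (A3), $\operatorname{Var}(S_j\mid\mathcal F_G)\ge M^{-2}$ for $j\in G$. Since $|S_j|\le M$, it follows that
$$\sup_xP(S_j=x\mid\mathcal F_G)\le1-\frac1{4M^4}. \tag{2}$$
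It also follows that $\operatorname{Var}(u'S)\ge M^{-2}\sum_{j\in G}u_j^2$ for each group. Averaging over the groups and using (A1) gives $c\|u\|^2\le E(u'S)^2\le K\|u\|^2$.

*Proof of Lemma 3.1.* (i) Let $j\in J\cap G$. Form $S^\circ$ by redrawing $S_j$ from its conditional law given $\mathcal F_G$. Then $S^\circ$ has the law of $S$. By (2), the event $\{X=0,\ S_j^\circ\ne S_j\}$ has probability at least $\rho/(4M^4)$. On this event, $0<|\psi^{*\prime}S^\circ|\le2M|\psi_j^*|$. Thus (A2) gives $\rho/(4M^4)\le2M^2|\psi_j^*|$. The bound on $|J|$ follows from $\|\psi^*\|\le M$.

(ii) Average $Ee^{itX}$ over $t$ with the triangular density on the given interval. The characteristic function of this density equals one at zero, and has modulus at most $\min\{1,16/(Tx)^2\}$ at $x$. By (A2),
$$E\big[\min\{1,16/(TX)^2\};X\ne0\big]=\int_0^1P\Big(0<|X|<\frac4{T\sqrt y}\Big)dy\le\frac{8M}T=\frac\rho2.$$
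Hence some $t$ in the interval has $|Ee^{itX}|\ge\rho/2$.

For $j\in G$, let $z_j=E(e^{it\psi_j^*S_j}\mid\mathcal F_G)$, and let $D_j$ be the $j$th summand in (ii). The quantity $1-|z_j|^2$ is half the mean of $\chi(t\psi_j^*(y-y'))^2$ over two independent draws $y,y'$ from the conditional law. By (A3) it is at least $D_j/(2M^2)$. Using $|z|\le\exp\{-(1-|z|^2)/2\}$, we get
$$\rho/2\le E\prod_{j\in G}|z_j|\le\exp\Big(-\frac1{4M^2}\sum_{j\in G}D_j\Big).$$
Taking logarithms and summing over the groups proves (ii).

(iii) Let $d=\min\{\dim V,r+1\}$. Choose linearly independent $u^1,\dots,u^d$ from the set that generates $V$. The event that all $u^{k\prime}S$ vanish has probability at least $\rho(1-d\gamma)\ge\rho/2$. Since this event is nonempty, no combination of these functions is a nonzero constant. So the $d\times q$ matrix of slopes has rank $d$.

Choose $d$ independent columns of this matrix. At least $d/M$ of them belong to a single group $G$. Given $\mathcal F_G$ and the other covariates, the equations allow at most one value for the covariates in these columns. By (2), $\rho/2\le\exp\{-d/(4M^5)\}$. Hence $d\le r$, and so $d=\dim V$. For independent signs, using all $d$ columns gives $\rho/2\le2^{-d}$. $\square$

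*Proof of Lemma 3.2.* Choose a subsequence of $N$ that attains the lower limit and along which each $N^{-1}\sum_{m<N}\chi(t_mx_j)^2$ converges, say to $w_j^2$ with $w_j\ge0$. Then $\sum_jw_j^2\le\Lambda$, so $I=\{j:w_j>1/(2\ell)\}$ has at most $4\ell^2\Lambda$ elements.

Let $a$ be as in the statement, and suppose that $y=a'x$ satisfies $0<T|y|\le1/2$. By subadditivity,
$$\chi(mTy)\le\tfrac12+\chi(t_my)\le\tfrac12+\sum_{j:a_j\ne0}\chi(t_mx_j).$$
The Cesàro means of $\chi(mTy)^2=2-2\cos(mTy)$ tend to $2$, because $Ty\notin2\pi\mathbb Z$. Minkowski's inequality now gives $\sqrt2\le\frac12+\sum_{j:a_j\ne0}w_j\le1$, a contradiction. $\square$

From here on, *with high probability* means with probability at least $1-\delta/20$. Fewer than twenty such events are used. The constant in each sample size condition is chosen last. We write $\mathbb P_n$ for the empirical mean over the part of the sample in use. By (B1)–(B2), $\xi=U-X$ satisfies $E(e^{t\xi}\mid S)\le e^{Kt^2}$.

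We use the following standard fact. Fix at most $e^D$ subspaces, each of dimension at most $D$, with $D\ge1$ and $n\ge KD$. With high probability, every nonzero $u$ in their union satisfies
$$\Big|\frac{\mathbb P_n(u'S)^2}{E(u'S)^2}-1\Big|\le K\sqrt{D/n}\le\frac12,\qquad|\mathbb P_n\xi\,u'S|\le K\sqrt{D/n}\,\|u\|. \tag{3}$$
This follows from Bernstein's inequality for products of sub-Gaussian variables and a union bound over $1/4$-nets, as in [18, Theorem 4.6.1]. The same statement holds with $Z=(H',AS')'$ and $\varepsilon$ in place of $S$ and $\xi$. The matrix $EZZ'$ is block diagonal, with eigenvalues in $[c,K]$.

*Proof of Theorem 4.1.* We first show that Step 1 returns $F=J$. With high probability $R(\emptyset)\le K$, by Markov's inequality. Each move lowers the nonnegative quantity $R(F)+2\lambda|F|$ by more than $\lambda$. So the algorithm stops within $K/\lambda<n$ moves, with $|F|\le K/\lambda$. By Lemma 3.1(i) and the sample size condition, we may apply (3) to all coordinate subspaces of dimension at most $1+|J|+K/\lambda$.

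Let $u^J$ be the least-squares fit on $\{0\}\cup J$, and put
$$g_j=\mathbb P_n(U-u^{J\prime}S)S_j,\qquad f_j=\mathbb P_n(U-\hat\psi'S)S_j.$$
Condition on covariates that satisfy the first bound in (3). Each $u_j^J-\psi_j^*$ and each $g_j$ is then a linear combination of the errors $\xi$, with squared coefficients summing to at most $K/n$. For $K_0$ large, with high probability,
$$\max_j|u_j^J-\psi_j^*|\le K_0\sqrt{\frac{\log(2+|J|)}n},\qquad\max_j|g_j|\le\tau_1:=K\sqrt{\frac{\log(eq)}n}. \tag{4}$$

Adding $j$ lowers $R$ by at least $f_j^2/M^2$, and deleting $j$ raises it by at most $M^2\hat\psi_j^2$. At termination, therefore, $|f_j|\le M\sqrt{3\lambda}$ for all $j$, and $|\hat\psi_j|\ge\sqrt\lambda/M$ for $j\in F$.

Let $\Delta=u^J-\hat\psi$. On $J\setminus F$ we have $|\Delta_j|\ge c\rho$, by (4) and Lemma 3.1(i). On $F\setminus J$ we have $|\Delta_j|\ge\sqrt\lambda/M$. The normal equations give
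$$c\|\Delta\|^2\le\mathbb P_n(\Delta'S)^2=\sum_{J\setminus F}\Delta_jf_j-\sum_{F\setminus J}\Delta_jg_j\le K\Big(\frac{\sqrt\lambda}\rho+\frac{\tau_1}{\sqrt\lambda}\Big)\|\Delta\|^2,$$
with constants that do not depend on $c_0$. Take $c_0$ small, and then the sample size constant large. This forces $\Delta=0$. Hence $F=J$ and $\max_j|\hat\psi_j-\psi_j^*|\le\tau$. Moreover $\tau^2\le KL/n$, and $\tau/\rho$ can be made as small as we wish. In particular $T+1\le T_1$.

Next consider the $b_j$. Since $E(S_j-S_j^\dagger)^2\ge2/M$ and $|S_j-S_j^\dagger|\le2M$, each pair gives an admissible difference with probability at least $1/(4M^3)$. So with high probability every $|b_j|$ lies in $[M^{-1/2},2M]$. Given that $b_j\ne0$, its law is that of $S_j-S_j^\dagger$ conditioned to be admissible. Put
$$x_j=b_j\psi_j^*,\qquad\Gamma(t)=\sum_j\chi(tx_j)^2.$$
At each of the nonrandom frequencies supplied by Lemma 3.1(ii), we then have
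$$E\Gamma(t)\le KL. \tag{5}$$
Take such a frequency $t^*\in[T_1,T_1+T]$, and let $t=\lceil t^*\rceil$. With high probability,
$$\Gamma(t)^{1/2}\le\Gamma(t^*)^{1/2}+\|x\|\le K\sqrt L.$$

At this $t$, the lattice for coordinate $j$ has spacing $v_j=2\pi/(t|b_j|)>4\tau$. Let $d_j$ be the distance from $\psi_j^*$ to that lattice. If $d_j<v_j/4$, rounding $\hat\psi_j$ returns the lattice point nearest to $\psi_j^*$, and the error is $d_j$. Otherwise the error is at most $v_j/2+\tau\le3d_j$. Since $d_j\le\pi\chi(tx_j)/(2t|b_j|)$, the rounded slopes have total squared error at most
$$K\Gamma(t)/t^2\le KL\tau^2\le KL^2/n.$$
Let $\Delta^*$ be the error of this candidate when it is given the intercept $\psi_0^*$.

Finally, condition on the first part of the sample. As the intercept varies, the errors of each of the at most $T+2$ candidates lie in a subspace of dimension at most two. Apply (3) to these subspaces with $D=KL$, and put $\check\Delta=\check\psi-\psi^*$. The least-squares choice in Step 2 gives
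$$c\|\check\Delta\|^2\le K\|\Delta^*\|^2+K\sqrt{L/n}\,\big(\|\check\Delta\|+\|\Delta^*\|\big).$$
Hence $\|\check\Delta\|^2\le KL^2/n$. Step 1 solves $O(nq)$ least-squares problems and Step 2 examines $O(1/\rho)$ candidates, so the cost is polynomial. $\square$

*Proof of Theorem 4.2.* We work on the events of the preceding proof, and first show that $\psi^*\in\mathcal W$. Choose $t_m\in[mT,(m+1)T]$ satisfying (5). By Fatou's lemma and Markov's inequality, the hypothesis of Lemma 3.2 holds with high probability with $\Lambda=KL$. This $K$ does not depend on $K_0$, so the resulting set $I$ has $|I|\le K_0L^3$ when $K_0$ is large.

The sample size condition gives $2M\ell\tau\le1/(4T)$. Every near relation therefore has $|a'x|\le1/(2T)$. If it vanishes on $I$, Lemma 3.2 shows that $a'x=0$. Thus $\psi^*\in W_I$.

Next we bound the complexity of $\mathcal W$. We have $|b_j\hat\psi_j|\le4M^2$. For any $\ell$ indices in $F$, the $2^\ell$ subset sums of the $b_j\hat\psi_j$ lie in an interval of length $4M^2\ell$. Two of them are within $1/(4T)$, so these indices support a near relation. Consequently, for every $I$, the projection of $W_I$ onto any $\ell$ coordinates of $F\setminus I$ fails to be surjective. This gives $\dim W_I\le|I|+\ell$. Since $|F|\le K\rho^{-2}$, the set $\mathcal W$ is a union of at most $e^{KL^4}$ subspaces of dimension at most $KL^3$.

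On $k$ points, a $d$-dimensional space of functions has at most $(k+1)^d$ different zero sets. Indeed, a zero set is determined by a maximal subset of it whose evaluation functionals are linearly independent. So if the sets $\{u'S\ne0\}$, $u\in\mathcal W$, shatter $k$ points, then $2^k\le e^{KL^4}(k+1)^{KL^3}$. Their VC dimension is thus at most $KL^4$.

Now condition on the first two parts of the sample, and let $B=\{|\check\psi'S|\le h\}$. The symmetric difference of $B$ and $\{X=0\}$ is contained in
$$\{|\check\Delta'S|>h\}\cup\{0<|X|\le2h\}.$$
The second event has probability at most $\gamma\rho/32$, by (A2). By (A1) and Theorem 4.1, the first has probability at most
$$2\exp(-ch^2/\|\check\Delta\|^2)\le2\exp(-cn\rho^2/L^4)\le\gamma\rho/32,$$
where the last inequality uses $n\ge K\rho^{-2}L^5$. Hence $P(B)\ge\rho/2$, and the laws of $S$ given $B$ and given $X=0$ are within $\gamma/16$ in total variation.

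With high probability, the third part has $N\ge nρ/20$ patients in $B$. Given which patients they are, their covariates are independent draws from $P(\cdot\mid B)$. For a class of VC dimension at most $v$, the expected uniform deviation of empirical frequencies is at most a universal constant times $\sqrt{v/N}$ [18, Theorem 8.3.23]. Since $1/\rho\ge L$, we can make $N/L^6$ as large as we wish. Thus, with high probability,
$$\sup_{u\in\mathcal W}\big|\hat p(u)-P(u'S\ne0\mid X=0)\big|\le\frac\gamma{16}+K\sqrt{L^4/N}<\frac\gamma2.$$
So $\psi^*$ is retained in Step 3, and every retained $u$ belongs to $V$. This proves $\psi^*\in\hat V\subset V$.

The error $\Delta$ of Step 4 now satisfies $\mathbb P_n(\Delta'Z)^2\le2\mathbb P_n\varepsilon\,\Delta'Z$. It lies in the nonrandom space $\mathbb R^p\times V$, whose dimension is at most $KL$ by Lemma 3.1(iii). Applying (3) to this space gives $\|\Delta\|^2\le KL/n$. $\square$

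*Proof of Theorem 4.5.* Choose $m$ so that $g=2^{-m}\in[2\rho,4\rho)$. For $K_\kappa$ large, $m\le q/2$. Consider vectors with $\psi_0^*=g$ and $\psi_j^*=2^{-j}$ for $1\le j\le m$, whose remaining entries lie in $2g\mathbb Z$ and have squares summing to at most $1/4$.

These vectors have norm at most one, and we check that they belong to $\Psi_\rho$. The sum $\sum_{j=1}^m2^{-j}S_j$ is uniform on the $1/g$ odd multiples of $g$ in $(-1,1)$. The rest of $X$ is an independent odd multiple of $g$ with second moment at most $1/2$. Hence $P(X=0)\ge g/2\ge\rho$. Also, $X$ takes values in $2g\mathbb Z$, each with probability at most $g$. This gives $P(0<|X|\le x)\le x$.

Let $c_1=(1-\kappa)/40$ and $a_0=\min\{1/2,(c_1\log q/n)^{1/2}\}$. If $c_\kappa\le c_1/64$, then $a_0\ge8\rho>2g$. Let $a$ be the largest multiple of $2g$ not exceeding $a_0$, so that $a\ge a_0/2$. Put
$$k=\big\lfloor\min\{q^\kappa,1/(4a^2)\}\big\rfloor\ge1.$$

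For $k\le d/4$, there is a family of at least $\exp\{0.2\,k\log(d/k)\}$ subsets of a $d$-set, each of size $k$, whose pairwise symmetric differences exceed $k/2$ [11, Lemma 4.10]. Apply this to the last $d=q-m$ coordinates, placing $a$ on the subset and zero elsewhere. For $K_\kappa$ large, the resulting subset of $\Psi_\rho$ has log-cardinality at least $4c_1k\log q\ge4\log2$.

The Kullback–Leibler divergence between the data laws at two of these points is at most $nka^2\le c_1k\log q$. Their squared distance exceeds $ka^2/2$. By Fano's inequality, at one of the points the squared error is at least $ka^2/8$ with probability at least $1/2$. Finally, $ka^2\ge\frac12\min\{a^2q^\kappa,1/4\}$, which gives the stated bound. $\square$

*Proof of Theorem 4.6.* For the upper bound, fix $\delta$ and suppose that $\psi^*\in\hat V\subset V$. The error in the fitted values of Step 4 is the projection of the noise vector onto a subspace of the column space generated by $\mathbb R\times V$. The latter space is independent of the noise. By Lemma 3.1(iii), $n\mathbb P_n(\Delta'Z)^2$ is thus bounded by a variable that, given the design, is chi-squared with at most $2+\log_2(1/\rho)$ degrees of freedom.

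Since $EZZ'$ is the identity, (3) gives $\mathbb P_n(\Delta'Z)^2=(1+o_p(1))\|\Delta\|^2$, uniformly over $\Psi_\rho$. The first supremum in the theorem therefore has upper limit at most $\delta$. A diagonal argument lets $\delta\to0$.

For the lower bound, let $m=\lfloor\log_2(1/\rho)\rfloor$ and
$$X=\sum_{j=1}^m\theta_j(1+S_j),\qquad\theta\in\Theta=[1/(4m),1/(2m)]^m.$$
Then $\|\psi^*\|^2=EX^2\le1$ and $P(X=0)=2^{-m}\ge\rho$. Moreover $X\ge N/(2m)$, where $N=\#\{j\le m:S_j=1\}$. So $P(0<X\le x)=0$ for $x<1/(2m)$. For $1/(2m)\le x\le1/8$, Hoeffding's inequality gives
$$P(0<X\le x)\le P(N\le m/4)\le e^{-m/8}\le2me^{-m/8}x\le6x.$$
For $x>1/8$, the bound $8x$ is trivial. Thus the whole family lies in $\Psi_\rho$.

Give $\theta$ the normal prior with covariance $m^{-4}I_m$, centered at the midpoint of $\Theta$. This prior puts mass $1-o(1)$ on $\Theta$. The posterior is normal with precision matrix $m^4I_m+\sum_iz_iz_i'$, where $z_i$ is the vector $(1+S_j)_{j\le m}$ for patient $i$.

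On vectors whose entries sum to zero, the corresponding quadratic form is at most $(1+o_p(1))n$ times the squared norm, by (3) and $m^4=o(n)$. The posterior covariance therefore has $m-1$ eigenvalues of size at least $(1-o_p(1))/n$. By Anderson's inequality, among balls of a given radius, the one centered at the posterior mean has the largest posterior probability. Hence the posterior probability of any ball with squared radius $(1-\eta)\log_2(1/\rho)/n$ is at most
$$P\big(\chi^2_{m-1}\le(1-\eta+o_p(1))m\big)=o_p(1),$$
where $\chi^2_{m-1}$ is a chi-squared variable. Averaging over the data and discarding the prior mass outside $\Theta$ completes the proof. $\square$
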